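# A Shorter Convergence Proof for SAM+, and for BSAM+ With Smooth Batch Losses, via a Completed Square

Claude

*Autonomous unpublished manuscript*

***Abstract*—SAM+ and BSAM+ mix a sharpness-aware gradient on one batch with an ordinary gradient on another. The main theorem of Xu et al. bounds their average squared gradient norm on a smooth non-convex loss. We give a short proof of this bound, with its printed constants and step-size range, for independent unbiased batches of bounded variance. After writing the descent inequality as a completed square, we need one Young inequality and one orthogonality relation. The bias and variance of the perturbed gradient are never estimated. For SAM+, with the full-gradient perturbation defined by Xu et al., only the full loss must be smooth. For BSAM+, we also take the batch losses to be smooth. The printed statement omits this customary hypothesis, and we show that it is false without it for every positive mixing weight.**

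***Index Terms*—Sharpness-aware minimization, non-convex convergence.**

## I. Introduction

Sharpness-aware minimization (SAM) [2] evaluates a gradient at a perturbed parameter in order to favor flat minima. Xu et al. [1] adapt it to multimodal recommendation through a batch-focused perturbation, BSAM, and two mixed variants, SAM+ and BSAM+. Their main theorem [1, Theorem 4] is an explicit $\mathcal O(\log T/\sqrt T)$ stationarity bound for the mixed variants. It contains their Theorem 3 as the case of mixing weight $\kappa=1$.

The difficulty is that the error caused by the perturbation need not be centered and may be correlated with the sampling noise. The usual argument estimates this error twice, once for each term of the descent inequality. We keep the two terms together as one square, so that the error occurs only once.

This paper makes three contributions. 1) For independent unbiased batches, we prove the bound by one chain of inequalities and a telescoping sum. SAM+ needs only the printed smoothness and variance assumptions, while BSAM+ also needs smooth batch losses. 2) The same proof covers every horizon $T\ge1$, counting the initial point as the first iterate. It also allows radii up to $\rho_0/\sqrt t$ in place of the printed $\rho_0/t$. 3) We refute the BSAM+ bound under smoothness of the full loss alone, so some additional hypothesis is unavoidable there.

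## II. Preliminary

### A. Mixed Update

Let $\mathcal L_S:\mathbb R^d\to\mathbb R$ be the training loss, with a minimizer $\Theta^*$, and let $\mathcal L_B$ be the loss on a batch $B$. Norms are Euclidean and $\log$ is natural. For $\kappa\in[0,1]$, step $t$ draws batches $B_1,B_2$ and sets

$$\Theta_{t+1}=\Theta_t-\gamma v_t,\qquad v_t=\kappa\nabla\mathcal L_{B_1}(\Theta_t+\epsilon_t)+(1-\kappa)\nabla\mathcal L_{B_2}(\Theta_t),\tag{1}$$

where $\|\epsilon_t\|\le\rho_t$. Each method obtains $\epsilon_t$ by scaling a direction to length $\rho_t$, with $\epsilon_t=0$ if the direction vanishes.

- SAM+ uses the direction $\nabla\mathcal L_S(\Theta_t)$ [1, (7)].
- BSAM+ uses $b_t-\|b_t-m_t\|_1m_t$ [1, (11)]. Here $b_t=\nabla\mathcal L_{B_1}(\Theta_t)$ and $m_t=(1-\lambda)b_t+\lambda m_{t-1}$, with $\lambda\in[0,1]$ and the average started at zero.

Since the radius $\rho_0/t$ is undefined at $t=0$, we number the steps from $1$, so that $\Theta_1=\Theta_0$ is the initial point. Appendix C discusses the other possible numbering. We write $\Delta=\mathbb E[\mathcal L_S(\Theta_0)-\mathcal L_S(\Theta^*)]$, which we may take to be finite.

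### B. Assumptions

*Assumption 1 (Smooth full loss):* $\nabla\mathcal L_S$ is $\beta$-Lipschitz, with $\beta>0$.

*Assumption 2 (Sampling):* The two batches of each step are independent of each other and of the past. For either batch $B$ and every fixed $\Theta$,

$$\mathbb E\nabla\mathcal L_B(\Theta)=\nabla\mathcal L_S(\Theta),\qquad \mathbb E\|\nabla\mathcal L_B(\Theta)-\nabla\mathcal L_S(\Theta)\|^2\le M.$$

These are Assumptions 1–2 of [1], with the standard sampling model of stochastic gradient descent (SGD) made explicit. We use either one of the following conditions.

*Condition P (Predetermined perturbation):* $\epsilon_t$ is determined before the batches of step $t$ are drawn. SAM+ satisfies this automatically.

*Condition S (Smooth batches):* Every $\nabla\mathcal L_B$ is $\beta$-Lipschitz. Smoothness of the batch losses is the usual hypothesis when the perturbation depends on the current batch [3], [4], as it does in BSAM+.

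## III. Existing Proof Methods

The proof in [1] is in an online appendix that we have not seen. Its case $\kappa=1$, with radius $\rho_0/\sqrt t$, is Theorem 2 of [5]. The shortest earlier route we know is the biased-SGD argument of Ajalloeian and Stich [6, Lemma 2]. We outline it for comparison only.

Write $v=g+\xi+e$, where $g$ is the full gradient, $\xi$ is centered noise, and $e$ is the perturbation error. Conditionally on the past, introduce the bias $\mu=\mathbb Ee$ and the recentered noise $n=\xi+e-\mu$. The argument then runs as follows:

1. Apply the descent inequality.
2. Split $\mathbb E\|v\|^2=\|g+\mu\|^2+\mathbb E\|n\|^2$.
3. Use $\beta\gamma\le1$ to enlarge the coefficient of $\|g+\mu\|^2$.
4. Combine this term with $\langle g,g+\mu\rangle$ by polarization.
5. Bound $\|\mu\|$ by Jensen's inequality.
6. Undo the recentering through $\mathbb E\|n\|^2=\mathbb E\|\xi+e\|^2-\|\mu\|^2$.
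7. Separate $\xi$ from $e$ by Young's inequality.

Two features lengthen this route. *L1:* The error $e$ is estimated twice, in steps 5 and 7. *L2:* The assumptions do not directly describe $\mu$ or $n$, so both must be introduced and then eliminated. Our proof has neither feature.

## IV. The Completed-Square Proof

Throughout, $0<\gamma\le1/\beta$ and

$$a=\beta\gamma,\qquad \sigma^2=(2\kappa^2-2\kappa+1)M,\qquad r_t=\kappa\beta\rho_t,$$

$$g_t=\nabla\mathcal L_S(\Theta_t),\qquad G_t=\mathbb E\|g_t\|^2,\qquad F_t=2\beta\,\mathbb E[\mathcal L_S(\Theta_t)-\mathcal L_S(\Theta^*)].$$

### A. Noise and Error

Put $(y_t,\mathcal L)=(\Theta_t+\epsilon_t,\mathcal L_S)$ under Condition P, and $(y_t,\mathcal L)=(\Theta_t,\mathcal L_{B_1})$ under Condition S. In both cases $v_t=g_t+\xi_t+e_t$, where

$$\begin{aligned}\xi_t&=\kappa(\nabla\mathcal L_{B_1}-\nabla\mathcal L_S)(y_t)+(1-\kappa)(\nabla\mathcal L_{B_2}-\nabla\mathcal L_S)(\Theta_t),\\ e_t&=\kappa\,[\nabla\mathcal L(\Theta_t+\epsilon_t)-\nabla\mathcal L(\Theta_t)].\end{aligned}$$

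Given the past, $y_t$ is fixed, so the two terms of $\xi_t$ are independent and centered. Also, $\nabla\mathcal L$ is $\beta$-Lipschitz. Hence

$$\mathbb E\langle g_t,\xi_t\rangle=0,\qquad \mathbb E\|\xi_t\|^2\le\sigma^2,\qquad \|e_t\|\le r_t.\tag{2}$$

### B. One Square

Integrating $\nabla\mathcal L_S$ along a segment gives $\mathcal L_S(\Theta_t+w)-\mathcal L_S(\Theta_t)\le\langle g_t,w\rangle+\frac\beta2\|w\|^2$. Equivalently,

$$2\beta\,[\mathcal L_S(\Theta_t+w)-\mathcal L_S(\Theta_t)]+\|g_t\|^2\le\|g_t+\beta w\|^2.\tag{3}$$

Taking $w=-g_t/\beta$ shows that $G_t\le F_t$. Now take $w=-\gamma v_t$, and apply Young's inequality $\|x-ae\|^2\le(1+a)(\|x\|^2+a\|e\|^2)$, whose two sides differ by $a\|x+e\|^2$. With (2), this yields

$$\begin{aligned}F_{t+1}-F_t+G_t&\le\mathbb E\|(1-a)g_t-a\xi_t-ae_t\|^2\\ &\le(1+a)\big[(1-a)^2G_t+a^2\sigma^2+ar_t^2\big]\\ &\le(1-a)G_t+ac_t,\end{aligned}\tag{4}$$

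where $c_t=(1+a)(a\sigma^2+r_t^2)$. The last line uses $0<a\le1$ and $(1+a)(1-a)\le1$. All expectations are finite by induction on $t$.

Thus $aG_t\le F_t-F_{t+1}+ac_t$. Sum over $t<T$, add $aG_T\le F_T$, and divide by $a$:

$$\sum_{t=1}^TG_t\le\frac{2\Delta}{\gamma}+\sum_{t=1}^{T-1}c_t.\tag{5}$$

This holds for any deterministic radii.

### C. Analysis

Inserting the radius schedule gives the bound of [1, Theorem 4].

*Theorem 1:* Suppose that Assumptions 1–2 hold, together with Condition P or Condition S. Let $T\ge1$, $\kappa\in[0,1]$, $0<\gamma=\gamma_0/\sqrt T\le1/\beta$, and $\rho_t\le\rho_0/\sqrt t$, which includes $\rho_t=\rho_0/t$. Then the iterates (1), started at $\Theta_1=\Theta_0$, satisfy

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L_S(\Theta_t)\|^2\le\frac{2\Delta}{\gamma_0\sqrt T}+\frac{\big(2M(2\kappa^2-2\kappa+1)+\kappa^2\rho_0^2\beta^2\big)\beta\gamma_0}{\sqrt T}+\frac{\kappa^2\rho_0^2\beta^2\log T}{\sqrt T}.\tag{6}$$

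*Theorem 2:* For every $\kappa\in(0,1]$ and $T\ge1$, there exist $\gamma_0\in[1/2,1]$ and a one-dimensional, two-sample problem with the following properties. Assumptions 1–2 hold with $\beta=1$, $M=1/(100\kappa^2)$ and $\Delta=1/8$. Nevertheless, BSAM+ with $\gamma=\gamma_0/\sqrt T$ and $\rho_t=1/t$ has $G_t\ge1/500$ for all $t\le T$.

Appendix A contains the arithmetic leading from (4)–(5) to Theorem 1. Appendix B proves Theorem 2, which is not needed for Theorem 1. We make three observations:

- For fixed $\kappa$ and the constants of Theorem 2, the right side of (6) tends to zero as $T\to\infty$. Assumptions 1–2 alone therefore do not imply (6) for BSAM+.
- Under Condition S, only the length of $\epsilon_t$ matters. In particular, the moving-average estimate in [1, Theorem 2] plays no role.
- For $\rho_t=\rho_0/t$, inequality (5) and $\sum t^{-2}<2$ allow the last term of (6) to be replaced by $2\kappa^2\rho_0^2\beta^2/T$.

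## V. Related Work

### A. Sharpness-Aware Minimization

Andriushchenko and Flammarion [3] analyze unnormalized stochastic SAM, and use a weaker smoothness hypothesis when the ascent and descent batches are independent. Li et al. [7] study the two-batch mixture with random perturbations, and the factor $2\kappa^2-2\kappa+1$ already appears there. Si and Yun [8] show that a constant radius can prevent convergence. Adly and Le [9, Lemma 1] give a short perturbed-descent argument in the deterministic setting. Yoon and Loizou [10] show that same-sample stochastic extragradient can fail without uniformly Lipschitz samples. Theorem 2 is a counterpart of that phenomenon for BSAM+.

### B. Inexact Stochastic Gradients

Telescoping the descent inequality is the classical approach to non-convex SGD [11], and [6] is the closest general treatment with bias. The ingredients of Section IV, including (3) and $G_t\le F_t$, are standard. Absorbing a Young factor $1+a$ into a contraction $(1-a)^2$ is familiar from the analysis of moving averages [12], and a similar step is used for error feedback [13]. Our contribution is to notice that (3) puts the mixed SAM step in exactly this form, and that the resulting constants give (6).

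## VI. Conclusion

Keeping the descent inequality as one square reduces the convergence bound of [1] to the chain (4) and a sum. With independent unbiased batches, this proves the printed bound for SAM+, and for BSAM+ with smooth batch losses. For BSAM+, smoothness of the full loss alone is insufficient.

## Appendix

### A. Proof of Theorem 1

Multiplied by $T$, the claim reads

$$\sum_{t=1}^TG_t\le\frac{2\Delta}\gamma+Ta(2\sigma^2+r_0^2)+r_0^2\sqrt T\log T.$$

We have $c_t\le a(2\sigma^2+r_0^2)+r_t^2$ and $r_t^2\le r_0^2/t$. Concavity gives $1/t\le\log_2(1+1/t)$, so $\sum_{t<T}1/t\le\log_2T$. This is at most $\sqrt T\log T$ for $T=1$ and for $T\ge3$, and (5) proves those cases.

For $T=2$, use $G_t\le F_t$ and (4):

$$G_1+G_2\le F_1+(1-a)G_1+ac_1\le(2-a)F_1+ac_1\le\frac{2\Delta}{\gamma}+2a(\sigma^2+r_0^2),$$

since $2-a\le1/a$ and $F_1/a=2\Delta/\gamma$. ∎

### B. Proof of Theorem 2

Let $c=1/20$ and $\Theta_0=0$. Define $\mathcal L_S$ by $\mathcal L_S'(x)=c\min\{1,x+3\}$. This function is $1$-smooth, has slope $c$ on $[-2,\infty)$, and is minimized at $-3$. Thus $\Delta=5c/2=1/8$.

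Choose $\gamma_0\in[1/2,1]$ so that $\delta=2c(1-\kappa)\gamma$ is zero or irrational. Put

$$Q=\{k\delta:k\in\mathbb Z,\ |k|\le T\},\qquad R=\{1,1/2,\dots,1/T\}.$$

No integer multiple of $\delta$ is a nonzero rational, so the finite sets $Q$, $Q+R$ and $Q-R$ are pairwise disjoint. Let $h$ equal $2c$, $-c/\kappa$ and $c/\kappa$ on these sets, respectively. Interpolate linearly between consecutive points and extend by constants at both ends.

Define two sample losses, with mean $\mathcal L_S$, by $\mathcal L_\pm'=\mathcal L_S'\pm h$. Each batch is one independent uniform sample. Since $|h|\le2c/\kappa$, Assumption 2 holds with $M=1/(100\kappa^2)$.

Suppose that all iterates up to $\Theta_t$ lie in $Q\cap[-1,1]$. Then $b_t=3c$ if $B_1$ is the sample $+$, and $b_t=-c$ otherwise. The same holds at earlier steps, so $|m_t|\le3c$ and

$$|b_t-m_t|\,|m_t|\le18c^2<c\le|b_t|.$$

Hence $\epsilon_t=\pm1/t$, with the sign of $B_1$. For either sign, $\mathcal L_{B_1}'(\Theta_t+\epsilon_t)=c-c/\kappa$. Consequently,

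$$v_t=\kappa c-c+(1-\kappa)(c\pm2c)=\pm2c(1-\kappa),$$

where the sign is now that of $B_2$.

Until they leave $[-1,1]$, the iterates therefore follow a symmetric random walk with step $\delta$. By Kolmogorov's maximal inequality, this walk leaves $[-1,1]$ within $T$ steps with probability at most $T\delta^2\le4c^2=1/100$. Thus $G_t\ge0.99c^2>1/500$ for all $t\le T$. ∎

### C. The Other Numbering

One could instead read [1] as making an extra update from $\Theta_0$ to $\Theta_1$ with radius $\rho_0$, followed by radii $\rho_0/t$. Under Assumptions 1–2 and Condition P or S, apply (5) to $\Theta_0,\dots,\Theta_T$. Since $1+\pi^2/6<2\log4$, this gives (6) for every $T\ge4$.

We do not claim smaller $T$ under this reading, which is false at $T=1$. Take $\mathcal L_\pm(x)=x^2/2\pm x$, $\Theta_0=0$ and $\kappa=\beta=\gamma_0=\rho_0=M=1$. BSAM+ then gives $|\Theta_1|=2$, so (6) would assert $4\le3$.
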